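# Covariance Mismatch and the Noise Floor of Preconditioned SGD: A Sharp Small-Step Law for Polyak–Łojasiewicz Objectives in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Polyak–Łojasiewicz (PL) objective, stochastic gradient descent (SGD) with learning rate $\alpha$ and preconditioner $M$ has a noise floor of order at most $\alpha\kappa K$. Here $\kappa$ and $K$ are the condition number and noise level in the $M$-geometry. We determine the true worst-case order. Consider globally smooth PL objectives in dimension $d\ge2$ and i.i.d. additive noise with covariance $\Sigma$. As $\alpha\to0$, the worst-case time-averaged floor equals
$$
\alpha K\big[\log(2\kappa)+\kappa\,\delta^{4/(d+1)}\big]
$$
up to factors depending only on $d$, where $\delta\in[0,1]$ is the relative spread of the eigenvalues of $M^{-1}\Sigma$. This gives both the benefit of matching a preconditioner to the noise covariance and the accuracy that the match requires. The upper bound has a nonasymptotic version for nonstationary martingale noise. For bounded noise and sufficiently small steps, a two-sample correction makes the floor logarithmic in $\kappa$ without knowledge of the covariance.

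## 1 Introduction

With a constant learning rate, SGD reduces the loss until gradient noise balances descent. The level at which this happens limits the accuracy of the trained model. We study how that level depends on the symmetric positive definite matrix $M$ in the update
$$
w_{k+1}=w_k-\alpha M^{-1}\big(\nabla F(w_k)+\xi_k\big). \tag{1}
$$
Suppose that, in the $M$-geometry, $F$ has smoothness constant $\hat L$ and PL constant $\hat\mu$, and the centered noise $\xi_k$ has variance at most $K$. For $\alpha\hat L\le1$, the standard analysis gives
$$
\mathbb E[F(w_k)-F_*]\le(1-\alpha\hat\mu)^k\big(F(w_0)-F_*\big)+\frac\alpha2\,\kappa K,\qquad \kappa:=\frac{\hat L}{\hat\mu}. \tag{2}
$$

Scott et al. (2026) turn bounds of this form into a design criterion: choose $M$ to make the product $\kappa K$ small. They single out covariance-aware preconditioning as the next step. However, (2) sees the covariance only through $K=\operatorname{tr}(M^{-1}\Sigma)$. It cannot say whether the shape of the noise matters, or how accurately a preconditioner would have to capture it.

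The missing quantity is the *covariance mismatch*
$$
\delta:=\frac{s_{\max}-s_{\min}}{s_{\max}+s_{\min}}, \tag{3}
$$
where $s_{\min}$ and $s_{\max}$ are the extreme eigenvalues of $M^{-1}\Sigma$. It vanishes exactly when $M$ is proportional to $\Sigma$.

**Main contributions.** All results concern a fixed preconditioner, unbiased gradients and globally smooth objectives. The floor is the long-run average of the expected optimality gap.

1. **A sharp law for the floor.** For globally PL objectives, $d\ge2$ and any i.i.d. additive noise with covariance $\Sigma$, the worst-case floor as $\alpha\to0$ is of order $\alpha K[\log(2\kappa)+\kappa\delta^{4/(d+1)}]$. The upper and lower bounds match for all $\kappa$ and $\delta$, with constants depending only on $d$.
2. **Nonasymptotic bounds for nonstationary noise.** The upper bound extends to martingale noise and finite learning rates. A Wasserstein distance replaces $\delta$, and a stepsize term appears. A related finite-horizon bound has universal constants and needs no PL condition.
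3. **Removing the mismatch.** If the noise has a known bound, two gradient samples and an injected perturbation make the mismatch exactly zero. For sufficiently small steps, the floor on globally PL objectives then grows only logarithmically in $\kappa$.

## 2 Related work

Bounds of the form (2) appear in Karimi et al. (2016) and Bottou et al. (2018), and in preconditioned and local form in Scott et al. (2026). Masiha et al. (2026) proved that a factor $\kappa$ is unavoidable in the stochastic oracle complexity of the PL class. Their construction hides coordinates with a state-dependent oracle, whereas we fix the dimension and prescribe the noise law. Vary et al. (2026) study how preconditioner, curvature and covariance affect generalization.

For isotropic Gaussian noise, SGD discretizes a Langevin diffusion. Logarithmic bounds on the mean loss under its Gibbs measure are classical; see Raginsky et al. (2017). Chewi and Stromme (2024) identify the low-temperature log-Sobolev constant with the PL constant. Fornasier et al. (2025) allow non-integrable Gibbs densities, with a loss bound that is linear in $\kappa$ on the class considered here. These results concern $\delta=0$.

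Anisotropic noise breaks detailed balance (Chaudhari and Soatto, 2018) and produces drift along manifolds of minimizers (Li et al., 2022). In physics, such mechanisms are known as Brownian motors (Reimann, 2002). Our lower bound uses this drift, and follows Li et al. in choosing a coordinate that is constant along the fast gradient flow. What is new is the sharp height to which a given mismatch can carry SGD on a PL landscape.

The upper bounds use the entropy calculation of Vempala and Wibisono (2019), in the Fisher-information form of Balasubramanian et al. (2022), and the path method of Diaconis and Stroock (1991). Adjusting injected noise to compensate for gradient noise is an idea from sampling (Ahn et al., 2012; Vollmer et al., 2016; Das et al., 2023).

## 3 Preconditioned SGD noise-floor analysis

We first treat noise with a fixed law, where the answer is sharp, and then allow the law to vary. Proofs are in Appendix C.

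### 3.1 The floor under stationary noise

**Curvature assumptions.** Let $F:\mathbb R^d\to\mathbb R$ be differentiable with $F_*:=\inf F>-\infty$. Write $\|x\|_M^2=x^\top Mx$.

**Assumption 1 ($M$-Lipschitz gradient).** $\|\nabla F(w)-\nabla F(w')\|_{M^{-1}}\le\hat L\|w-w'\|_M$ for all $w,w'$.

**Assumption 2 ($M$-PL).** $2\hat\mu(F(w)-F_*)\le\|\nabla F(w)\|_{M^{-1}}^2$ for all $w$, where $0<\hat\mu\le\hat L$.

Let $\mathcal P$ be the class of such functions. Their minimizer sets may be unbounded. For an arbitrary deterministic starting point, define
$$
\mathrm{Fl}(F,\alpha):=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E[F(w_k)-F_*].
$$

**Noise assumptions.** We start with additive noise of any distribution.

**Assumption 3 (Stationary noise).** The $\xi_k$ are i.i.d. and centered, with covariance $\Sigma\ne0$. We set $K=\operatorname{tr}(M^{-1}\Sigma)$ and define $\delta$ by (3).

**Theorem 3.1 (Worst-case floor).** *For each $d\ge2$ there are $c_d,C_d>0$ with the following property. For all $M,\hat L,\hat\mu$ and every noise law satisfying Assumption 3,*
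$$
c_d\Psi\le\liminf_{\alpha\to0}\sup_{F\in\mathcal P}\frac{\mathrm{Fl}(F,\alpha)}{\alpha K}\le\limsup_{\alpha\to0}\sup_{F\in\mathcal P}\frac{\mathrm{Fl}(F,\alpha)}{\alpha K}\le C_d\Psi,
$$
*where $\Psi:=\log(2\kappa)+\kappa\,\delta^{4/(d+1)}$.*

The product in (2) therefore has the correct order whenever the mismatch is bounded away from zero. Reducing the mismatch improves on it by a factor of up to $\kappa/\log(2\kappa)$.

The supremum is taken before the limit, so the worst objective may depend on $\alpha$. Our examples are rescalings of a fixed smooth function. For convex $F$ with a minimizer and $\alpha\hat L\le1/2$, the usual distance recursion gives $\mathrm{Fl}\le\alpha K$. All growth of $\Psi$ with $\kappa$ is thus due to nonconvexity.

### 3.2 Nonasymptotic bounds under nonstationary noise

Let $\mathcal F_k$ be the history before $\xi_k$ is drawn, and let $W_2$ be the quadratic Wasserstein distance.

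**Assumption 4 (Block mismatch).** For every $k$, $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2_{M^{-1}}\mid\mathcal F_k]\le K$, where $K>0$. There are an integer $m\ge1$ and a number $\omega\in[0,2]$ such that, almost surely for every $k$,
$$
W_2\Big(\operatorname{Law}\Big(\frac1{\sqrt m}\sum_{i<m}M^{-1/2}\xi_{k+i}\,\Big|\,\mathcal F_k\Big),\ \mathcal N\Big(0,\frac KdI\Big)\Big)\le\omega\sqrt K.
$$

The last condition always holds with $\omega=\sqrt2$. For stationary Gaussian noise it holds with $m=1$ and some $\omega\le3\delta$.

**Theorem 3.2 (Floor at a fixed learning rate).** *Under Assumptions 1, 2 and 4, if $d\ge2$ and $m\alpha\hat L\le1$, then*
$$
\mathrm{Fl}(F,\alpha)\le C_d\,\alpha K\Big[\log(2\kappa)+\kappa\big(\omega^2+m\alpha\hat L\big)^{2/(d+1)}\Big].
$$

**Theorem 3.3 (Finite horizon).** *Under Assumptions 1 and 4, if $m\alpha\hat L\le1$ and $k$ is a multiple of $m$, then with a universal constant $C$,*
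$$
\mathbb E[F(w_k)-F_*]\le C\Big[F(w_0)-F_*+\alpha K\log(2+\alpha\hat Lk)+\big(\omega^2+m\alpha\hat L\big)\alpha^2\hat LKk\Big].
$$

The descent lemma allows the expected loss to rise by $\alpha^2\hat LK/2$ per step. Theorem 3.3 multiplies this rate by $C(\omega^2+m\alpha\hat L)$ in every dimension. An approximate match thus helps to preserve a warm start even when its effect on the eventual floor is small.

### 3.3 Practical preconditioners for SGD

Theorem 3.1 has three consequences for worst-case, small-step behavior in fixed dimension.

- *Less noise can give a higher floor.* Take $M=I$ in two dimensions. Replacing $\Sigma=I$ by $\Sigma=\operatorname{diag}(1,1/2)$ lowers $K$, but changes the order of the floor from $\alpha\log(2\kappa)$ to $\alpha\kappa$.
- *The relevant match is $M\propto\Sigma$.* This is the target of Fisher-type preconditioning. The square-root choice $M=\Sigma^{1/2}$ leaves a positive mismatch unless $\Sigma$ is scalar. Since $M$ also changes $\kappa$ and $K$, preconditioners should be compared through the whole expression $\alpha K\Psi$.
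- *The match must be accurate.* Improving on (2) by a factor of order $Q\le\kappa/\log(2\kappa)$ requires $\delta=O(Q^{-(d+1)/4})$, and this accuracy suffices.

Such accuracy is hard to obtain by estimating $\Sigma$, but estimation can be avoided. Draw two conditionally i.i.d. unbiased gradients $g_k,g_k'$ at $w_k$. Suppose their errors have $M^{-1}$-norm at most a known $G>0$. With an independent $Z_k\sim\mathcal N(0,I)$, set
$$
\Delta_k=\tfrac12M^{-1/2}(g_k-g_k'),\qquad
\hat g_k=\tfrac12(g_k+g_k')+M^{1/2}\big(G^2I-\Delta_k\Delta_k^\top\big)^{1/2}Z_k. \tag{4}
$$

**Theorem 3.4 (Covariance completion).** *Let $d\ge2$. There is $\gamma_0(d,\kappa)>0$ such that, for $F\in\mathcal P$ and $\alpha\hat L\le\gamma_0$, the update $w_{k+1}=w_k-\alpha M^{-1}\hat g_k$ satisfies*
$$
\mathrm{Fl}(F,\alpha)\le C_d\,\alpha G^2\log(2\kappa).
$$
*The law of the bounded gradient errors may depend arbitrarily on the history.*

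For stationary noise with $K\asymp G^2$ and $\delta\asymp1$, plain SGD has a worst-case floor of order $\alpha\kappa G^2$. Adding the right noise therefore lowers that floor by an unbounded factor. The theorem does not bound the time needed to reach the lower floor.

## 4 Diagnostic models

The lower bound uses three explicit landscapes. This section gives intuition only; Appendix C.2 contains the proofs. Losses are in units of $\alpha K$, and $\hat L$ is of order one.

**A narrow well.** A well of depth $c\log\kappa$ lies inside a wide, shallow bowl. The bowl has enough volume to hold most of the stationary mass, which gives the logarithmic term.

**A winding valley.** The width and direction of a valley oscillate out of phase. Anisotropic noise then pushes the iterates along it at a speed proportional to $\delta$. This gives the order $\kappa$ when $\delta\asymp1$.

**A spiral of chambers.** For small $\delta$, the drift overcomes only a very gentle slope, but the PL condition demands a steeper way down from every point. We arrange chambers of side $R$ along a gently rising spiral. Each has a narrow drain to the turn below, so that the gradient stays of order at least $1/R$. The PL condition then allows a height of order $\kappa/R^2$.

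A chamber has volume $R^d$, and its drain has unit cross-section and length $R$. The iterates therefore lose height at rate $R^{-(d+1)}$. The drift gains height at rate $\delta^2$. Equating the two rates gives $\kappa/R^2=\kappa\delta^{4/(d+1)}$.

## 5 Conclusion

For stationary noise, small steps and fixed dimension, three numbers determine the order of the worst-case floor per unit learning rate on smooth PL objectives: conditioning, noise level and covariance mismatch. Approximate covariance matching has a benefit that weakens with dimension, while covariance completion removes the mismatch for bounded noise.

We have not determined how $c_d$ and $C_d$ depend on $d$, or whether the stepsize term in Theorem 3.2 is sharp. Exit-time versions under purely local assumptions are also left open.

# Appendix

## A Notation used in the paper

Fix $\theta>0$. Replace $w$ by $(2\hat L/(\alpha\theta))^{1/2}M^{1/2}w$, and measure $F-F_*$ in units of $\alpha\theta/2$. Then (1) becomes
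$$
w_{k+1}=w_k-\gamma\nabla F(w_k)+\sqrt{2\gamma}\,\zeta_k,\qquad \gamma=\alpha\hat L,\quad \zeta_k=-(\theta M)^{-1/2}\xi_k. \tag{5}
$$
Now $\inf F=0$, $\nabla F$ is $1$-Lipschitz, and the PL constant is $1/\kappa$. Smoothness gives
$$
|\nabla F|^2\le2F,\qquad F(w)\le2F(w')+|w-w'|^2. \tag{6}
$$

Write $\rho(f)=\int f\,d\rho$ and $d\pi=e^{-F}dw$. The measure $\pi$ need not be finite. For a smooth positive probability density $\rho$, define
$$
v=\nabla F+\nabla\log\rho,\qquad \mathcal I(\rho)=\rho(|v|^2),\qquad f=\sqrt{\rho e^F},\qquad \mathcal D(Q)=\int_Q|\nabla f|^2d\pi.
$$
Thus $\rho=f^2\pi$, and $\mathcal D$ has total mass $\mathcal I/4$.

Constants $c,C$ depend only on $d$ unless stated otherwise, and subscripts indicate further dependence. Cutoffs are smooth and $[0,1]$-valued, with uniformly bounded first and second derivatives.

## B Mathematical preliminaries

**Poincaré inequalities** (Bakry et al., 2014, Chapter 4). The Poincaré constant of a product measure is the largest constant of its factors. Changing a log-density by at most $a$ multiplies the constant by at most $e^{2a}$. A $\mu$-strongly log-concave measure has constant at most $1/\mu$. A log-affine density on an interval of length $l$ has constant at most $l^2$.

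**Optimal transport** (Villani, 2009, Corollary 5.22 and Theorem 6.9). Optimal couplings can be chosen measurably. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments.

**Entropy.** Let $\mathcal H(\rho)=-\int\rho\log\rho$. For any $w_0$,
$$
\mathcal H(\rho)\le\tfrac d2\log\big(2\pi e\,\rho(|w-w_0|^2)/d\big).
$$
Let $(Y,b)$ be square integrable, $Z$ an independent standard Gaussian, and $\beta>0$. The density $\rho_s$ of $Y_s=Y+sb+\sqrt{2s+\beta}\,Z$ solves $\partial_s\rho_s=\Delta\rho_s-\operatorname{div}(\rho_s\mathbb E[b\mid Y_s=\cdot])$. Integration by parts, as in Vempala and Wibisono (2019), gives
$$
\begin{aligned}
\frac d{ds}\big[\rho_s(F)-\mathcal H(\rho_s)\big]&=-\mathcal I(\rho_s)+\mathbb E\big[v_s(Y_s)\cdot(b+\nabla F(Y_s))\big]\\
&\le-\tfrac12\mathcal I(\rho_s)+\tfrac12\mathbb E|b+\nabla F(Y_s)|^2.
\end{aligned} \tag{7}
$$

## C Proofs of theorems

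### C.1 Upper bounds

Take $\theta=K/d$, so that $\mathbb E|\zeta_k|^2\le d$. Put $\beta=m\gamma\le1$.

**Lemma C.1.** *Suppose Assumptions 1 and 4 hold. Let $t=n\beta$ and $\mathcal B=F(w_0)+d\log(2+t)+d(\omega^2+\beta)t$. There are smooth positive densities $\rho_s$ with finite second moments such that, with a universal $C$,*
$$
\mathbb EF(w_{nm})+\int_0^t\mathcal I(\rho_s)\,ds\le C\mathcal B,\qquad
\gamma\sum_{k<nm}\mathbb EF(w_k)\le2\int_0^t\rho_s(F)\,ds+C\mathcal B.
$$

*Proof.* All constants in this proof are universal, and sums over $j$ run over $j<n$. The descent lemma gives
$$
\gamma\sum_{k<nm}\mathbb E|\nabla F(w_k)|^2\le2F(w_0)+2dt.
$$
Set $X_j=w_{jm}$ and $r_j=\frac1m\sum_{i<m}\nabla F(w_{jm+i})-\nabla F(X_j)$. Then
$$
\mathbb E|r_j|^2\le d_j:=\max_{i\le m}\mathbb E|w_{jm+i}-X_j|^2\le2\beta\gamma\sum_{i<m}\mathbb E|\nabla F(w_{jm+i})|^2+4\beta d.
$$
Consequently $\beta\sum d_j\le C\mathcal B$ and $\beta\sum\mathbb E|\nabla F(X_j)|^2\le C(\mathcal B+dt)$.

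On an enlarged probability space, couple each block optimally with a Gaussian, conditionally on the past:
$$
m^{-1/2}\sum_{i<m}\zeta_{jm+i}=Z_j+\eta_j.
$$
Here $Z_j\sim\mathcal N(0,I)$ is independent of the past, and the $\eta_j$ are martingale differences with $\mathbb E|\eta_j|^2\le\omega^2d$. Take independent standard Gaussians $e_0$ and $Z'$, and filter the errors by
$$
e_{j+1}=(1-\beta)e_j-\beta r_j+\sqrt{2\beta}\,\eta_j.
$$
Martingale orthogonality and Jensen's inequality give
$$
\mathbb E|e_j|^2\le3(1-\beta)^{2j}d+6\omega^2d+3\beta\sum_{i<j}(1-\beta)^{j-1-i}d_i.
$$
Hence $\mathbb E|e_n|^2+\beta\sum\mathbb E|e_j|^2\le C\mathcal B$.

Let $b_j=e_j-\nabla F(X_j)$ and define
$$
Y_{j\beta+s}=X_j-e_j+sb_j+\sqrt{2s}\,Z_j+\sqrt\beta\,Z',\qquad0\le s\le\beta.
$$
These definitions agree at the block endpoints. Let $\rho_s$ be the law of $Y_s$. The preceding estimates yield
$$
\int_0^t\mathbb E|Y_s-X_{\lfloor s/\beta\rfloor}|^2ds+\mathbb E|Y_t-X_n|^2\le C\mathcal B,\qquad
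\mathbb E|Y_t-w_0|^2\le C(1+t)^2\mathcal B.
$$
Since $\mathcal H(\rho_0)\ge\frac d2\log(2\pi e)$, the last bound implies $\mathcal H(\rho_t)-\mathcal H(\rho_0)\le C\mathcal B$. Also $\rho_0(F)\le C\mathcal B$ by (6).

On block $j$ we have $|b_j+\nabla F(Y_s)|\le|e_j|+|Y_s-X_j|$. Integrating (7) over the blocks therefore gives
$$
\rho_t(F)+\tfrac12\int_0^t\mathcal I(\rho_s)\,ds\le C\mathcal B.
$$
Both claims now follow by using (6) to compare the iterates with $Y_s$. ∎

The next lemma converts small Fisher information into small loss.

**Lemma C.2.** *Under Assumptions 1 and 2, with $d\ge2$, every smooth positive density with finite second moment satisfies*
$$
\rho(F)\le C\big[\log(2\kappa)+\kappa\,\mathcal I(\rho)^{2/(d+1)}+\kappa\,\mathcal I(\rho)\big].
$$

*Proof.* Fix $0<E\le\kappa$ and put $g=\sqrt{2E/\kappa}$. We first show that
$$
\rho(F\ge2E)\le C\big(g^{-d-1}\mathcal I+g^{-d}e^{-E/2}\big). \tag{8}
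$$

Tile space by closed unit cubes $Q$. Let $Q^*$ and $Q^{**}$ be the concentric cubes of sides $5$ and $9$, and let $a_Q$ be the $\pi$-average of $f$ on $Q^*$. On $Q^*$, the function $F$ is within $C$ of an affine function. Thus
$$
\int_{Q^*}(f-a_Q)^2d\pi\le C\mathcal D(Q^*). \tag{9}
$$
Smoothness and Jensen's inequality also give $\pi(B(y,1))\ge ce^{-F(y)}$ for every unit ball.

Suppose $A_Q=Q\cap\{F\ge2E\}$ is nonempty, and let $y_0$ minimize $F$ on $A_Q$. Let $y_{i+1}$ minimize $F$ on the closed ball $B(y_i,1)$, and stop at the first $n$ with $F(y_n)\le E$.

If $F>E$ throughout a unit ball, then $|\nabla F|\ge g$ there. Unit-speed gradient flow from its center then lowers $F$ by at least $g$ within the ball. Hence $n$ is finite, and $F(y_i)\le F(y_0)-gi$ for $i<n$.

For $j\ge i+2$ we have $F(y_j)<F(y_{i+1})$, so $|y_j-y_i|>1$. Each unit cube therefore contains at most $C$ points of the path.

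Choose cubes $Q_i\ni y_i$ with $Q_0=Q$. Both $Q_i^*$ and $Q_{i+1}^*$ contain $B(y_i,1)$. From (9) and Cauchy–Schwarz,
$$
|a_{Q_i}-a_{Q_{i+1}}|^2\le Ce^{F(y_i)}\mathcal D(Q_i^{**}),\qquad a_{Q_n}^2\le Ce^E\rho(Q_n^*).
$$
Telescope, and apply Cauchy–Schwarz with weights $e^{-gi/2}$:
$$
e^{-F(y_0)}a_Q^2\le\frac Cg\sum_{i<n}e^{-gi/2}\mathcal D(Q_i^{**})+Ce^{E-F(y_0)}\rho(Q_n^*).
$$
We have $\operatorname{dist}(Q,Q_i)\le i$ and $F(y_0)-E\ge\max\{E,g(n-1)\}$. The right side is thus at most
$$
C\sum_{Q'}e^{-g\operatorname{dist}(Q,Q')/2}\Big[g^{-1}\mathcal D(Q'^{**})+e^{-E/2}\rho(Q'^*)\Big].
$$
By (9), $\rho(A_Q)\le2e^{-F(y_0)}a_Q^2+C\mathcal D(Q^*)$. Summing over $Q$ proves (8), because $\sum_Qe^{-g\operatorname{dist}(Q,Q')/2}\le Cg^{-d}$.

Truncate (8) at $1$ and integrate over $E$. Since $(d+1)/2>1$,
$$
\rho(\min\{F,2\kappa\})\le C\big[\log(2\kappa)+\kappa\mathcal I^{2/(d+1)}\big].
$$

For the remaining tail, let $\chi$ be a cutoff of $F/\kappa$ that is $0$ for $F\le\kappa$ and $1$ for $F\ge2\kappa$. By (6), $|\operatorname{div}(\chi\nabla F)|\le C\mathbf 1_{F\ge\kappa}$ almost everywhere. Integration by parts gives
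$$
\rho(\chi|\nabla F|^2)=\rho(\chi\nabla F\cdot v)+\rho(\operatorname{div}(\chi\nabla F)),
$$
so $\rho(\chi|\nabla F|^2)\le\mathcal I+C\rho(F\ge\kappa)$. The PL inequality and (8) with $E=\kappa/2$ now give $\rho(F\mathbf 1_{F\ge2\kappa})\le C(\kappa\mathcal I+1)$. ∎

**Proof of Theorems 3.2 and 3.3.** The first inequality of Lemma C.1 is Theorem 3.3 after rescaling. It also bounds the long-run average of $\mathcal I(\rho_s)$ by $Cd(\omega^2+\beta)$, where $\omega^2+\beta\le5$. Apply Lemma C.2, Jensen's inequality in $s$, and the second inequality of Lemma C.1. This gives Theorem 3.2. ∎

**Proof of the upper bound in Theorem 3.1.** Let $s_i$ be the eigenvalues of $M^{-1}\Sigma$; their mean is $\theta$. By the central limit theorem in $W_2$, the smallest admissible $\omega$ converges as $m\to\infty$ to a number $\omega_\infty\le\sqrt2$ with
$$
\omega_\infty^2=\frac1K\sum_i(\sqrt{s_i}-\sqrt\theta)^2\le\frac1{d\theta^2}\sum_i(s_i-\theta)^2\le\frac{(s_{\max}-s_{\min})^2}{4\theta^2}.
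$$
For $\delta\le1/2$ this gives $\omega_\infty\le\delta/(1-\delta)$. Hence $\omega_\infty\le3\delta$ in all cases. In Theorem 3.2, let $\alpha\to0$ and then $m\to\infty$. ∎

**Proof of Theorem 3.4.** The conditional covariance of $M^{-1/2}(g_k+g_k')/2$ equals $\mathbb E[\Delta_k\Delta_k^\top\mid\mathcal F_k]$. Therefore $G^{-1}M^{-1/2}(\hat g_k-\nabla F(w_k))$ has conditional mean zero, covariance $I$ and third moment at most $C$.

Replace the terms of a normalized block sum by independent Gaussians, one at a time. Taylor's formula shows that the expectation of a smooth test function $\varphi$ changes by at most $C\|\nabla^3\varphi\|_\infty m^{-1/2}$. So, as $m\to\infty$, every sequence of possible conditional block laws converges weakly to $\mathcal N(0,I)$. All have second moment $d$, so the convergence holds in $W_2$.

Assumption 4 thus holds with $K=dG^2$ and numbers $\omega_m\to0$ depending only on $d$ and $m$. Choose $m$ with $\omega_m^2\le\kappa^{-(d+1)/2}$, set $\gamma_0=\kappa^{-(d+1)/2}/m$, and apply Theorem 3.2. ∎

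### C.2 Lower bounds

Now take $\theta=(s_{\max}+s_{\min})/2\ge K/(2d)$. Rotate the two extreme eigendirections by $45^\circ$. In the resulting orthonormal coordinates $w=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, the covariance of $\zeta_k$ is
$$
D=I+\delta J,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus J',\qquad\|J\|=1.
$$
When $d=2$, all terms in $z$ are omitted. Put $\mathcal LG=D:\nabla^2G-\nabla F\cdot\nabla G$.

#### C.2.1 Reduction to stationary measures

Each example below is smooth and PL, with minimum zero and bounded Hessian. It grows quadratically on a space $\mathbb X$, which is either $\mathbb R^d$ or its quotient by one translation. A dilation normalizes the smoothness constant and only rescales $\gamma$ in (5). It therefore suffices to control the condition number.

Call a probability measure $\rho$ on $\mathbb X$ *stationary* if $\rho(F)<\infty$ and $\rho(\mathcal LG)=0$ for all smooth $G$ with bounded Hessian.

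**Lemma C.3.** *For such an $F$, some stationary $\rho$ has $\rho(F)$ at most the lower limit of the floor of (5) as $\gamma\to0$. If $\delta\le1/2$, every stationary $\rho$ has a smooth positive density, and for $G$ as above,*
$$
\mathcal I(\rho)\le C\delta^2\|\nabla^2F\|_\infty,\qquad
\delta\,\rho(J:\nabla^2G)=\rho(\nabla G\cdot v). \tag{10}
$$

*Proof.* By (2) and quadratic growth, the averaged laws of the chain on $\mathbb X$ are tight. The chain is Feller, so a limit point $\rho_\gamma$ is invariant. Moreover, $\rho_\gamma(F)$ is at most the floor, which is bounded uniformly in small $\gamma$. Let $\rho$ be a weak limit of $\rho_\gamma$ along a sequence realizing the lower limit.

Let $P_\gamma$ be the transition operator and $G\in C_c^\infty$. Taylor's formula shows that $(P_\gamma G-G)/\gamma\to\mathcal LG$ locally uniformly. This quotient is bounded by a constant times $1+|\nabla F|$, which is uniformly integrable. Hence $\rho(\mathcal LG)=0$, and cutoffs extend this to $G$ with bounded Hessian.

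For $\delta\le1/2$, elliptic regularity and the strong maximum principle give a smooth positive density. With $\mathbf s=\nabla\log\rho$, it satisfies $\operatorname{div}(\rho(D\mathbf s+\nabla F))=0$.

Test this equation with $\chi_n\Xi(\log\rho)$, where $\chi_n$ is a spatial cutoff at scale $n$ and $\Xi$ is bounded with $0\le\Xi'\le1$. Writing $\tilde\Xi(t)=\int_0^t\Xi(\log t')\,dt'$, we get
$$
\rho\big(\chi_n\Xi'\,\mathbf s\cdot(D\mathbf s+\nabla F)\big)=\int\tilde\Xi(\rho)\,D:\nabla^2\chi_n-\rho(\Xi\,\nabla F\cdot\nabla\chi_n)\longrightarrow0.
$$
We have $D\succeq I/2$ and $\nabla F\in L^2(\rho)$. Letting $n\to\infty$ and then $\Xi'\uparrow1$ shows that $\mathbf s\in L^2(\rho)$ and $\rho(\mathbf s\cdot(D\mathbf s+\nabla F))=0$.

Stationarity with $G=F$ gives $\rho(\nabla F\cdot(D\mathbf s+\nabla F))=0$. Adding the two identities yields $\rho(v\cdot Dv)=\delta\rho(v\cdot J\nabla F)$. Therefore
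$$
\mathcal I\le4\delta^2\rho(|\nabla F|^2)=4\delta^2\rho(D:\nabla^2F).
$$
The identity in (10) follows by integrating the Laplacian in $\rho(\mathcal LG)=0$ by parts. ∎

#### C.2.2 The narrow well

**Lemma C.4.** *For every $\kappa\ge1$, some example with condition number at most $\kappa$ has $\rho(F)\ge c\log(2\kappa)$ for every stationary $\rho$.*

*Proof.* For bounded $\kappa$, take $F=|w|^2/2$, for which $\rho(F)=\operatorname{tr}D/2\ge1$. Otherwise, for small $\mu$ put $h=\frac14\log(1/\mu)$ and
$$
F=F_0(x)+\tfrac12(y^2+|z|^2),\qquad F_0(x)=h(1-e^{-x^2/h})+\tfrac\mu2x^2.
$$
We have $|F_0''|\le C$, $|F_0'|\ge\mu|x|$ and $F_0\le2x^2$. The condition number is thus at most $C\mu^{-2}$.

Since $D_{11}=1$, the $x$-marginal solves $(\rho'+F_0'\rho)'=0$. Nonnegativity forces it to be proportional to $e^{-F_0}$. Hence $\rho(x^2\le h)\le C\sqrt{h\mu}\,e^h\to0$ as $\mu\to0$, and $\rho(F)\ge ch$. Choose $\mu=C\kappa^{-1/2}$. ∎

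#### C.2.3 The winding valley

Fix a smooth function $\chi_0$ supported in $(-2,2)$ and equal to $e^{-y}$ on $[-1,1]$. For a small absolute constant $a>0$, set
$$
\phi=x+a\chi_0(y)\cos x,\qquad\psi=y+a\chi_0(y)\sin x. \tag{11}
$$
We may assume $|\psi-y|\le1/2$, $\psi_y\ge1/2$ and $\phi_x\psi_y-\phi_y\psi_x>0$. On $|y|\le1$, the function $\Phi=\phi+i\psi=x+iy+ae^{i(x+iy)}$ is holomorphic. In particular,
$$
\nabla\phi=\nabla^\perp\psi:=(\psi_y,-\psi_x,0)\qquad\text{when }|\psi|\le1/2. \tag{12}
$$

Parametrize the curve $\psi=0$ by $t=\phi$, and write $\Phi'=e^{-\varrho-i\vartheta}$ on it. In the $C^1$ norm,
$$
\varrho=a\sin t+O(a^2),\qquad\vartheta=-a\cos t+O(a^2).
$$
We have $\nabla\phi=e^{-\varrho}(\cos\vartheta,\sin\vartheta,0)$ and $\phi_{xx}-i\phi_{xy}=\Phi''=-(\varrho'+i\vartheta')e^{-2\varrho-2i\vartheta}$. Thus
$$
k_\delta(t):=\frac{2\phi_{xy}}{\nabla\phi^\top D\nabla\phi}=\frac{2(\vartheta'\cos2\vartheta-\varrho'\sin2\vartheta)}{1+\delta\sin2\vartheta}.
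$$
The term containing $\vartheta'$ is the derivative of a periodic function. The mean over a period is therefore
$$
\bar k_\delta=2a^2+O(a^3)\ge a^2,\qquad\text{uniformly in }\delta\in[0,1]. \tag{13}
$$

**Lemma C.5.** *For each $\delta_0>0$, all $\delta\ge\delta_0$ and all $\kappa\ge1$, some example with condition number at most $\kappa$ has $\rho(F)\ge c_{\delta_0}\kappa$ for every stationary $\rho$.*

*Proof.* For $\Lambda\ge1\ge\mu$, take $F=\frac\Lambda2\psi^2+\frac\mu2x^2+\frac12|z|^2$. Its Hessian is bounded by $C\Lambda$. Since $F_y=\Lambda\psi\psi_y$ and $F_x=\Lambda\psi\psi_x+\mu x$, we have $\Lambda|\psi|+\mu|x|+|z|\le C|\nabla F|$. The condition number is thus at most $C\Lambda/\mu$.

Put $e=\mu\rho(|x|)$, and suppose $e\le1$. Testing stationarity with $\psi^2$ gives $\rho(\psi^2)\le C/\Lambda$. Next test with an even convex function of $\psi$ that vanishes on $[-1/4,1/4]$ and has slope $1$ beyond $1/2$. This gives
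$$
\Lambda\rho(|\psi|\ge1/2)\le C\rho(|\psi|\ge1/4)+Ce\le C/\Lambda+Ce.
$$

Define $\Gamma$ by $\Gamma''/\Gamma'=\delta(\bar k_\delta-k_\delta)$ and $\Gamma'(0)=1$. Then $\Gamma'$ is periodic and lies between two positive absolute constants. On $\psi=0$,
$$
D:\nabla^2\Gamma(\phi)=\delta\bar k_\delta\,\Gamma'(\phi)\,\nabla\phi^\top D\nabla\phi\ge c\delta.
$$
The left side is Lipschitz on $\mathbb R^d$. Also $\nabla\phi\cdot\nabla\psi=0$ when $|\psi|\le1/2$ or $|y|\ge2$. Therefore
$$
\mathcal L\Gamma(\phi)\ge c\delta-C|\psi|-C\Lambda\mathbf 1_{|\psi|\ge1/2}-C\mu|x|.
$$
Taking expectations gives $c\delta_0\le C\Lambda^{-1/2}+Ce$.

For $\Lambda$ large in terms of $\delta_0$, we conclude that $e\ge c_{\delta_0}$. Hence $\rho(F)\ge e^2/(2\mu)\ge c_{\delta_0}/\mu$. Take $\mu=C\Lambda/\kappa$. If this exceeds $1$, then $\kappa$ is bounded and Lemma C.4 applies. ∎

#### C.2.4 The spiral of chambers

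**Lemma C.6.** *There is $\delta_0(d)>0$ with the following property. For $0<\delta\le\delta_0$ there is $R\asymp\delta^{-2/(d+1)}$ such that, for every integer $N\ge\log R$, some example with condition number at most $CNR^2$ has $\rho(F)\ge cN$ for every stationary $\rho$.*

*Proof.* We will choose, in this order, $\Lambda$ large, $\epsilon$ and $\sigma$ small, $B$ large, and $\eta\le\epsilon$ small. All will depend only on $d$. Terms $o(1)$ vanish as $\delta\to0$ with these parameters fixed, uniformly in $N\ge\log R$ and in $\rho$.

Choose $R\in2\pi\mathbb N$ with $\sigma/2\le R^{d+1}\delta^2\le\sigma$. Then $R\delta=o(1)$. Set
$$
h=\log(\epsilon R),\qquad P=\lceil1/(BR\delta)\rceil,\qquad s=\frac1{PR}=(1+o(1))B\delta.
$$
In (11), replace $\chi_0$ by its $2\pi$-periodization. Then (12) holds whenever $\psi$ is within $1/2$ of $2\pi\mathbb Z$. The change of variables $(x,y)\mapsto(x,\psi)$ and its inverse have bounded derivatives.

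**Step 1: The landscape.** Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $h$ on $[h+1,\infty)$. We require $|S(t)-\min(t_+,h)|\le1$ and $|S'|+|S''|\le C$.

Put $x_1=R-2h-6$ and $U=[2,x_1+h+2]$. Let $\chi_1$ be a cutoff equal to $1$ on $U$ and supported within distance $1$ of it. On $[0,R]$ define
$$
b(x)=S(x-3)-S(x-x_1),\qquad r(x)=S(x-x_1)-S(x-x_1-h-4)+\frac{\epsilon x}R\chi_1(x),
$$
and extend both periodically. They are nonnegative and vanish within distance $1$ of $R\mathbb Z$. Directly from the definitions,
$$
b=0\text{ off }U,\qquad r'+tb'\ge\epsilon/R\ \text{ on }U\text{ for all }t\in[0,1], \tag{14}
$$
$$
\int_0^Re^{\pm r}\asymp R,\qquad\int_{x_1}^Re^r\le C\epsilon R,\qquad\int_0^Re^{-r-b}\le C/\epsilon. \tag{15}
$$

Let $W$ be $R$-periodic, with $W(\psi)=S(|\psi|-R/4)/h$ for $|\psi|\le R/2$. Let $\chi_2$ be a cutoff supported in $[4R,NR]$ and equal to $1$ on $[4R+1,NR-1]$. Define
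$$
\Theta(\psi)=\Lambda(1-\cos\psi),\qquad A=\chi_2\big(W+(1-W)\Theta/h\big),\qquad\tau(\psi)=S(\psi-13R/4)/h.
$$
For small $\delta$ we have $0\le A\le1$. In the remaining variables, set
$$
q(z)=(d-2)S(|z|-1),\qquad V(z)=\frac{\sqrt{1+|z|^2}-1}R+\frac{|z|^2}{2R^2}.
$$

Let $\lambda=y/R+sx$. Choose a smooth convex $T$ with the following properties:

- $T(0)=T'(0)=0$, $T''(0)>0$ and $T''\le C$, and its restriction to $[-1,1]$ depends only on $\eta$;
- $T'=-1$ on $[-2N,-1]$ and $T'=\eta$ on $[1,2N]$;
- $T''=1/N$ outside $[-2N-1,2N+1]$.

Then $T'^2\ge c_\eta T/N$. Let $\chi_3$ be a cutoff supported in $[-2N,2N]$ and equal to $1$ on $[-2N+1,2N-1]$. For $0\le x\le PR$, put
$$
F=T(\lambda)+\tau(\psi)r(x)+A(\psi)b(x)+\chi_3(\lambda)W(\psi)q(z)+V(z). \tag{16}
$$
Extend $F$ by invariance under $(x,y)\mapsto(x+PR,y-R)$, and let $\mathbb X$ be the quotient. The extension is smooth, because $\lambda$ and $W(\psi)$ are invariant while $r$ and $b$ vanish near the seam.

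The function $F$ has minimum zero and grows quadratically on $\mathbb X$. The factors $r,b,q$ have size $O(h)$ and bounded first and second derivatives. The first two derivatives of $\tau,A,W$ are $O(\Lambda/h)$, and those of $\chi_3(\lambda)$ are $O(1/R)$. Hence $\|\nabla^2F\|\le C\Lambda$.

**Step 2: The PL inequality.** Since $q$ is radially nondecreasing,
$$
|\nabla_zF|^2\ge|\nabla V|^2\ge2V/R^2.
$$
If $|\lambda|\ge2N$, then $F=T+\tau r+V\le C_\eta T+V$ and $|\partial_\psi F|\ge c|T'|/R$. If $\lambda\le1$ and $|z|\le1$, then $F=T+V$. In both cases,
$$
|\nabla F|^2\ge c_\eta F/(NR^2). \tag{17}
$$

At all remaining points $F\le CN+V$, so (17) follows once $|\nabla F|\ge c\eta/R$. For $|z|\ge1$, this follows from $|\nabla V|\ge c/R$.

For $|z|\le1$ and $1\le\lambda\le2N$, use the coordinates $(x,\psi)$. In them, $|\partial_x\lambda|\le C/R$ and $\partial_\psi\lambda\ge c/R$. If $x\in U+R\mathbb Z$ and $\psi\ge4R$, then (14) gives $\partial_xF\ge(\epsilon-C\eta)/R\ge\eta/R$ for small $\eta$. Otherwise $A'b=0$ and $\tau'r\ge0$, so $\partial_\psi F\ge c\eta/R$.

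The condition number is therefore at most $C_{\Lambda,\eta}NR^2$.

**Step 3: Local equilibrium.** Let $\rho$ be stationary. By (10), $\mathcal I\le C\Lambda\delta^2$. Divide $\mathbb X$ into cells
$$
Q_{j,n}=\{jR\le x\le(j+1)R,\ |\psi-nR|\le R/2\},\qquad0\le j<P,\quad n\in\mathbb Z.
$$
Call $n$ the *level* of the cell, and call the part $|\psi-nR|\le R/4$ its *channel*. On the cell, $|\lambda-n|\le2$. For $|n|\le N$,
$$
F=T(n)+\iota r(x)+V(z)+H+O(\Lambda),\qquad H=(\tau-\iota)r+\chi_2Wb+Wq,
$$
where $\iota=\mathbf 1_{n\ge4}$. The function $H$ vanishes on the channel and is nondecreasing as $\psi$ moves away from it in either direction.

Let $\Omega=e^{2\iota r}$ on the channel and $\Omega=1$ elsewhere. We claim that each such cell $Q$ has a constant $f_Q\ge0$ with
$$
\int_Q\Omega\,(f-f_Q)^2d\pi\le C_\Lambda R^2\mathcal D(Q). \tag{18}
$$
At the cost of a factor $C_\Lambda$, we may replace $\pi$ by $e^{-\iota r-V-H}dx\,d\psi\,dz$.

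On the channel, let $\bar f(\psi,z)$ be the $x$-average of $f$ with weight $e^{-\iota r}$. Cauchy–Schwarz and (15) give
$$
\sup_x(f-\bar f)^2\le CR\int f_x^2e^{-\iota r}dx,\qquad\int\Omega e^{-\iota r}dx\le CR.
$$
This bounds the contribution of $f-\bar f$. Let $f_Q$ be the average of $\bar f$ under $d\psi\,e^{-V}dz$. That measure has Poincaré constant at most $CR^2$. Together with Jensen's inequality and (15), this bounds the contribution of $\bar f-f_Q$.

For $\psi$ outside the channel and $\psi_0$ inside it, monotonicity of $H$ gives, at fixed $(x,z)$,
$$
(f(\psi)-f_Q)^2e^{-H(\psi)}\le2(f(\psi_0)-f_Q)^2+2R\int f_\psi^2e^{-H}d\psi.
$$
Averaging over $\psi_0$ and integrating the other variables completes the proof of (18).

Define $\bar\rho=f_Q^2\pi$ on each cell with $|n|\le N$. For every $0\le k\le\Omega$ supported on these cells, (18) and the triangle inequality give
$$
\big|\sqrt{\rho(k)}-\sqrt{\bar\rho(k)}\big|\le C_\Lambda R\delta=o(1). \tag{19}
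$$
In particular, $\bar\rho$ has mass at most $1+o(1)$.

**Step 4: Mass within a cell.** Since $\int e^{-V}dz\asymp R^{d-2}$, every cell with $|n|\le N$ has $\pi(Q)\le CR^de^{-T(n)}$.

Call a cell *full* if $5\le n\le N-1$. Its *chamber* is the set
$$
h+4\le x-jR\le x_1,\qquad|\psi-nR|\le R/4-1,
$$
on which $F=T(n)+\Theta+V+O(\epsilon)$. Its *wall* is the set $\{W=1\}$. In units of $e^{-T(n)}$, the $\pi$-masses are as follows:

- the chamber has mass at least $c\Lambda^{-1/2}R^d$;
- the wall has mass at most $C_\epsilon R$, by (15) and $\int e^{-q-V}dz\le C_\epsilon$;
- the rest has mass at most $ChR^{d-1}$.

The chamber therefore carries a fraction $1-o(1)$ of the cell's $\pi$-mass. By (19) and the choice of $R$,
$$
\rho(\text{walls of full cells})\le C_{\Lambda,\epsilon}R^{1-d}+C_\Lambda R^2\delta^2\le C_{\Lambda,\epsilon,\sigma}R^2\delta^2. \tag{20}
$$

**Step 5: The middle levels have little mass.** Take a smooth nondecreasing $\nu$ with $\nu=0$ on $[-R/3,R/3]$, $\nu(\psi+R)=\nu(\psi)+1$ and $|\nu'|+|\nu''|\le C/R$. Then
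$$
\ell=\nu(\psi)+s\phi
$$
is well defined on $\mathbb X$, and $|\ell-n|\le3$ at level $n$.

Choose a smooth $\Gamma$ such that $0\le\Gamma'\le1$, $\Gamma'$ is supported in $[8,3N/4]$, $\Gamma'=1$ on $[9,N/2]$, and $-C/N\le\Gamma''\le C$. The weight $p=\Gamma'(\ell)$ is supported in full cells. We apply the identity in (10) to $G=\Gamma(\ell)$.

*The left side.* We have
$$
J:\nabla^2G=2sp\,\phi_{xy}+p\,J:\nabla^2\nu(\psi)+\Gamma''(\ell)\,\nabla\ell^\top J\nabla\ell.
$$
The derivatives of $\nu$ are supported in the walls. By (20), the last two terms have expectation $o(s)$.

Consider the average of $2\phi_{xy}$ over one period with weight $e^{-\Theta(\psi)}dx\,dy$. As $\Lambda\to\infty$, the weight concentrates on $\psi=0$, near which $dx\,dy=|\nabla\phi|^{-2}d\phi\,d\psi$. The average therefore tends to $\int k_0\,dt/\int e^{2\varrho}dt$, which is positive by (13).

On each chamber, $p$ varies by $O(sR)=o(1)$. For large $\Lambda$ and small $\epsilon$, Step 4 and (19) thus give
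$$
\delta\rho(J:\nabla^2G)\ge\delta s\big(c\,\bar\rho(p)-o(1)\big). \tag{21}
$$

*The right side.* Let $\chi_4$ be an $R$-periodic cutoff that vanishes off the channels and equals $1$ for $|\psi|\le R/4-1$. On full cells define
$$
u=\chi_4(\psi)\exp\big(r+Ab-\Theta+\eta(\lambda-\ell)\big)\nabla^\perp\psi.
$$
Then $|u|\le Ce^r$, and $u=e^{O(\epsilon)}\nabla^\perp\psi$ on the chambers. Split
$$
\nabla G=p\nabla\nu(\psi)+sp(\nabla\phi-u)+spu.
$$
By (20), the first term has $L^2(\rho)$ norm at most $C_{\Lambda,\epsilon,\sigma}\delta$.

For the second term, compute the $\pi$-average of $|\nabla\phi-u|^2$ in a full cell. By (12), the chamber contributes at most $C\epsilon^2+Ce^{-c\Lambda}$. By (15), the part of the channel with $x-jR\ge x_1$ contributes at most $C_\Lambda\epsilon$. Elsewhere the integrand is bounded and the mass is $o(1)$. Since $|\nabla\phi-u|^2\le C\Omega$, (19) gives
$$
\|p(\nabla\phi-u)\|_{L^2(\rho)}\le Ce^{-c\Lambda}+C_\Lambda\sqrt\epsilon+o(1).
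$$
The same estimate bounds the $\rho$-integral of $|u|$ over full cells by $C_\Lambda$.

For the third term, $ue^{-F}$ is a constant multiple of $e^{-\eta\ell}$ times the divergence-free field $\chi_4e^{-\Theta-V}\nabla^\perp\psi$. Moreover $0\le u\cdot\nabla\ell=s\,u\cdot\nabla\phi\le Cs|u|$. Since $\rho v=e^{-F}\nabla(\rho e^F)$, integration by parts gives
$$
\rho(pu\cdot v)=\rho\big((\eta p-\Gamma''(\ell))\,u\cdot\nabla\ell\big)\le C_\Lambda s(\eta+1/N).
$$

Apply Cauchy–Schwarz to the first two terms, using $\sqrt{\mathcal I}\le C\sqrt\Lambda\,\delta$. Compare with (21) and divide by $\delta s$:
$$
\bar\rho(p)\le C\sqrt\Lambda e^{-c\Lambda}+C_\Lambda\sqrt\epsilon+\frac{C_{\Lambda,\epsilon,\sigma}}B+C_\Lambda B\eta+o(1). \tag{22}
$$

**Step 6: The low levels have little mass.** On the drain $\{0\le x-jR\le1,\ |z|\le1\}$ we have $F=T(\lambda)$. Its intersection with a cell has volume of order $R$.

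By (18), the squared difference between $f_Q$ and the $dx\,d\psi\,dz$-average of $f$ on this intersection is at most $C_\Lambda Re^{T(n)}\mathcal D(Q)$. Cauchy–Schwarz along $\psi$ compares the drain averages at consecutive levels. For $-N\le n<N$, we obtain
$$
|f_{Q_{j,n}}-f_{Q_{j,n+1}}|^2\le C_\Lambda Re^{T(n)}\mathcal D(Q_{j,n}\cup Q_{j,n+1}).
$$
Put $m_n=\big(R^de^{-T(n)}\sum_jf_{Q_{j,n}}^2\big)^{1/2}$. Then
$$
m_n\le e^{(T(n+1)-T(n))/2}m_{n+1}+e_n,\qquad\sum_ne_n^2\le C_\Lambda R^{d+1}\mathcal I\le C_\Lambda\sigma.
$$
The multiplier is $e^{-1/2}$ for $n\le-2$ and at most $e^{1/2}$ otherwise. Iterating and using Young's convolution inequality gives
$$
\sum_{n=-N}^{11}m_n^2\le Cm_{12}^2+C_\Lambda\sigma.
$$
By Step 4, level $n$ has $\bar\rho$-mass at most $Cm_n^2$, and level $12$ has $\bar\rho$-mass at least $c\Lambda^{-1/2}m_{12}^2$. Since $p=1$ on levels $12\le n\le N/3$,
$$
\bar\rho(-N\le n\le N/3)\le C\sqrt\Lambda\,\bar\rho(p)+C_\Lambda\sigma. \tag{23}
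$$

**Step 7: Conclusion.** Substitute (22) into (23). Choose $\Lambda$, then $\epsilon$ and $\sigma$, then $B$, then $\eta$, and finally $\delta_0$, so that the right side is at most $1/4$ and the error in (19) is at most $1/5$. These levels then have $\rho$-mass at most $1/2$. At every other level, $F\ge T(\lambda)\ge c\eta N$. Thus $\rho(F)\ge c\eta N/2$. ∎

#### C.2.5 Proof of the lower bound in Theorem 3.1

The unit of loss is $\alpha\theta/2\ge\alpha K/(4d)$. By Lemma C.3, it suffices to obtain each of the two terms of $\Psi$, up to a constant, as a lower bound on the stationary mean of some example with condition number at most $\kappa$.

Lemma C.4 gives $\log(2\kappa)$, which also settles $\delta=0$. With $\delta_0$ from Lemma C.6, Lemma C.5 gives the second term for $\delta\ge\delta_0$.

For $0<\delta<\delta_0$, take $R$ and $C$ from Lemma C.6 and set $N=\lfloor\kappa/(CR^2)\rfloor$. If $N\ge\log R$, that lemma gives the lower bound $c\kappa/R^2\asymp\kappa\delta^{4/(d+1)}$.

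If $N<\log R$, then either $\kappa\le R^2$, or $\kappa/R^2\le C\log R\le C\log\kappa$. In both cases $\kappa\delta^{4/(d+1)}\le C\log(2\kappa)$, so Lemma C.4 suffices. ∎
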